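# MAXIMUM PRINCIPLE FOR INFINITE-HORIZON OPTIMAL CONTROL PROBLEMS WITH UNCERTAIN INITIAL STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon problems in which the initial state is distributed over a $k$-dimensional surface and one open-loop control serves all its realizations. Suppose that the data are smooth, with bounded utility and bounded derivatives, and that the linearization has a dichotomy with $k$ fast directions and slow directions transversal to the surface. We prove that the $k$ fast growth rates then drop out of the dominating discount condition. For a density of bounded variation, the normal form maximum principle holds with an explicit adjoint variable as soon as the discount rate is positive and exceeds the slow rate. For rougher distributions we find a Besov-type condition, which is exact in this class of problems apart from one borderline rate. If the initial state has a smooth compactly supported density in the whole state space, neither a dichotomy nor a growth estimate is needed: for smooth dynamics the Cauchy formula for the adjoint variable is valid whenever it converges in the sense of distributions.

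**Keywords:** infinite horizon, Pontryagin maximum principle, dominating discount, ensemble control, dichotomy.

**AMS (MOS) subject classification:** 49K15, 49K45, 34D09, 91B62

## 1 Introduction

On an infinite horizon the Pontryagin maximum principle may be abnormal, and it does not determine the adjoint variable [12]. Both defects disappear when the discount rate $\rho$ is large. Following [4] and [1], Aseev and Veliov [2] proved that the principle then holds in normal form with

$$\psi(\tau)=\int_\tau^\infty e^{-\rho t}K(t,\tau)^{\top}g_x(t,x_*(t),u_*(t))\,dt. \tag{1}$$

Here $g$ is the instantaneous utility and $K$ is the Cauchy matrix of the system linearized along the optimal pair $(x_*,u_*)$. For bounded $g_x$, their *dominating discount* condition says that $\rho$ exceeds the fastest rate at which neighbouring trajectories diverge.

This condition is restrictive, because discount rates are small and many systems of interest are unstable in at least one direction. Later work replaced it by an integrable majorant [3], or by uniformity requirements on the gradient of the payoff [6, 13]. These results still need (1) to converge along the optimal trajectory. Without such convergence one has transversality conditions in terms of Lyapunov exponents [18] or limiting subdifferentials [14], which in general do not single out one adjoint variable.

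We show that the need to dominate the unstable directions comes from assuming that the initial state is known exactly. We let the initial state be random, with an arbitrarily small spread, and maximize the expected utility over open-loop controls. The same problem describes a heterogeneous population under a common policy. It is thus one of the distributed systems for which conditions at infinity are asked for in [2]. Finite-horizon maximum principles for such ensembles are known [7, 15, 19], and age-structured systems on an infinite horizon are treated in [17].

We obtain three results.

1. Under boundedness, dichotomy and transversality assumptions, uncertainty in $k$ directions with a sufficiently regular density removes the $k$ largest growth rates from the dominating discount condition (Theorem 1). The adjoint variable is given by (1), with the average over the initial state taken *before* the integration in time. The order matters, since (1) itself may diverge for almost every initial state.
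2. Apart from one borderline rate, the resulting condition on the discount rate and on the initial distribution is necessary for normality throughout this class of problems (Theorem 2).
3. For smooth dynamics and a smooth compactly supported density in all $n$ directions, no growth assumption is needed (Theorem 3). Integrability of the utility near the support of the density is enough. Infinite objective values and $\rho\le0$ are allowed if (1) converges in the sense of distributions.

None of these results is a new statement about problems with an exactly known initial state.

As in [2], we use needle variations and pull them back to time zero. We then split the variation into a part tangent to the transported surface, which is integrated by parts, and a slowly growing remainder. This idea comes from Ruelle's linear response theory for hyperbolic attractors [16]; see also [8, 11]. The estimate that it requires (Lemma 2) is an infinitesimal counterpart of the absolute continuity of stable foliations. We prove it for non-stationary systems without an attractor, mixing or a spectral gap, and the slow directions may themselves be expanding.

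Section 2 contains the problem and the main theorem, which is proved in Section 3. Section 4 shows that its condition is exact. Sections 5 and 6 treat one-sided Lipschitz systems and full-dimensional uncertainty. Section 7 gives an economic example.

## 2 Statement of the problem and main result

Let $G\subset R^n$ be open, let $U\subset R^l$ be nonempty, and let $f$ and $g$ map $[0,\infty)\times G\times U$ to $R^n$ and $R^1$, respectively. Let $1\le k\le n$, let $D\subset R^k$ be a closed ball, and let $\gamma:D\to G$ be a $C^2$ map with injective derivative. Let $m$ be a Borel probability measure supported in the interior of $D$. Problem (P) is

$$\int_0^\infty e^{-\rho t}\int_D g(t,x(t,y),u(t))\,m(dy)\,dt\to\max, \tag{2}$$

$$\dot x(t,y)=f(t,x(t,y),u(t)),\qquad x(0,y)=\gamma(y),\qquad u(t)\in U. \tag{3}$$

**Assumption (A1):** *The functions $f,f_x,f_{xx},g,g_x$ are measurable in $t$ and continuous in $(x,u)$. They are bounded when $t$ and $u$ range over bounded sets and $x$ ranges over a compact subset of $G$.*

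A measurable locally bounded $u:[0,\infty)\to U$ is *admissible* if the solutions of (3) with $y\in\operatorname{supp}m$ exist in $G$ on $[0,\infty)$. We write $J_T(u)$ for the integral (2) taken over $[0,T]$. The notion of optimality is adapted from [2].

**Definition 1:** *An admissible control $u_*$ is locally weakly overtaking optimal (LWOO) if there is $\delta>0$ such that*

$$\liminf_{T\to\infty}\,[J_T(u)-J_T(u_*)]\le0$$

*for every admissible $u$ with $\operatorname{meas}\{t:u(t)\ne u_*(t)\}\le\delta$.*

Fix such a control. Let $x(t;z)$ be the trajectory of $u_*$ starting from $z$, and let $K(t,s;z)$ be the Cauchy matrix of the linearization along it.

**Assumption (A2):** *There are an open set $N\supset\gamma(D)$ and numbers $c\ge1$, $\Lambda>0$ such that, for every $z\in N$, the solution $x(\cdot;z)$ exists in $G$ on $[0,\infty)$, the functions $g,g_x,f_{xx}$ are bounded by $c$ along $(t,x(t;z),u_*(t))$, and*

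$$\|K(t,s;z)\|\le ce^{\Lambda(t-s)},\qquad t\ge s\ge0 .$$

**Assumption (A3):** *There are $\lambda\in R^1$ and projectors $\Pi(z)$ of rank $k$, $z\in N$, such that*

$$\begin{aligned}
\|K(t,0;z)(I-\Pi(z))K(0,s;z)\|&\le ce^{\lambda(t-s)}, && t\ge s\ge0,\\
\|K(t,0;z)\,\Pi(z)\,K(0,s;z)\|&\le ce^{\lambda(t-s)}, && s\ge t\ge0 .
\end{aligned} \tag{4}$$

*Moreover, $\|\Pi(z)\gamma'(y)\eta\|\ge c^{-1}\|\eta\|$ for all $\eta\in R^k$, $y\in D$ and $z\in N$ with $\|z-\gamma(y)\|\le c^{-1}$.*

Condition (4) is an ordinary dichotomy [9] at the rate $\lambda$: there are $n-k$ slow directions growing at most at this rate, and $k$ fast ones growing at least at this rate. The last requirement says that the surface is transversal to the slow directions. No regularity of $\Pi(\cdot)$ is assumed. A criterion that does not involve $u_*$ is given in Section 5.

The regularity of $m$ is measured by

$$\omega(h)=\sup_{\|e\|\le h}\|m(\cdot+e)-m\|_{\rm var}\le 2,$$

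where $\|\cdot\|_{\rm var}$ is the total variation norm. Our dominating discount condition is the following.

**Assumption (A4):** *$\rho>\max\{\lambda,0\}$ and*

$$\int_0^1\omega(h)\,h^{\rho/\Lambda-2}\,dh<\infty. \tag{5}$$

If $\rho>\Lambda$, then (5) holds for every $m$, which corresponds to the situation in [2]. If $0<\rho<\Lambda$, then (5) says that $m$ has a density in the Besov space $B^{1-\rho/\Lambda}_{1,1}$. In particular, if $\omega(h)=O(h^s)$ with $0\le s\le 1$, then (A4) holds for

$$\rho>\max\{\lambda,(1-s)\Lambda\}.$$

A density of bounded variation, such as the uniform density on a small cube, has $s=1$. In that case $\Lambda$ plays no role.

Put $x_*(t,y)=x(t;\gamma(y))$ and $K_*(t,s,y)=K(t,s;\gamma(y))$. Let $A(t,y)$ and $p(t,y)$ be the values of $f_x$ and $g_x$ at $(t,x_*(t,y),u_*(t))$. The adjoint variable will be a linear functional $\Psi(t)$ acting on vector fields $w:D\to R^n$. The number $\Psi(t)[w]$ is the shadow price of the displacement $w$ of the ensemble. The normal form Hamilton–Pontryagin function is

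$$\mathcal H(t,u,\Psi)=e^{-\rho t}\int_D g(t,x_*(t,y),u)\,m(dy)+\Psi[f(t,x_*(t,\cdot),u)] .$$

**Theorem 1.** *Let $u_*$ be an LWOO control and let (A1)–(A4) hold. Then:*

*(i) For every $\tau\ge0$ and $w\in C^1(D,R^n)$, the outer integral in*

$$\Psi(\tau)[w]=\int_\tau^\infty e^{-\rho t}\left(\int_D\langle p(t,y),K_*(t,\tau,y)w(y)\rangle\,m(dy)\right)dt \tag{6}$$

*converges absolutely, and $\Psi(\tau)$ is a bounded functional on $C^1(D,R^n)$.*

*(ii) For each such $w$, the function $\Psi(\cdot)[w]$ is locally absolutely continuous and satisfies the adjoint equation*

$$\frac{d}{dt}\Psi(t)[w]=-\Psi(t)[A(t,\cdot)w]-e^{-\rho t}\int_D\langle p(t,y),w(y)\rangle\,m(dy), \tag{7}$$

*and $\Psi(t)[K_*(t,0,\cdot)w]\to0$ as $t\to\infty$. The maximum condition holds:*

$$\mathcal H(t,u_*(t),\Psi(t))\overset{a.e.}{=}\sup_{u\in U}\mathcal H(t,u,\Psi(t)). \tag{8}$$

*(iii) If $\lambda>0$, the current-value adjoint variable is bounded. That is, there is $C$ such that for all $t\ge 0$ and $h\in C^1(G,R^n)$*

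$$e^{\rho t}\,\big|\Psi(t)[h(x_*(t,\cdot))]\big|\le C\sup_G\,(\|h\|+\|h_x\|).$$

The integrals in (6) cannot be interchanged. To see this, take $n=k=1$, $\gamma(y)=y$, $f=\Lambda x$ and $0<\rho<\Lambda$, and let

$$g=\cos(2^je^{-\Lambda t}x)\quad\text{for}\quad j\ln2\le\Lambda t<(j+1)\ln2,\qquad j=0,1,\dots$$

The payoff from $y$ is a multiple of the Weierstrass function $\sum_j2^{-j\rho/\Lambda}\cos 2^jy$. The integral (1) diverges unless $y/\pi$ is a dyadic rational. Nevertheless, (A1)–(A4) hold with $\lambda=0$ for every density of bounded variation.

## 3 Proof of the main result

Needle variations move the initial surface, so we need estimates for all surfaces close to $\gamma$. Fix $\varepsilon_0\in(0,1/(2c^2)]$ such that the closed $\varepsilon_0$-neighbourhood of $\gamma(D)$ lies in $N$. For an arbitrary $c_1\ge\max\|\gamma''\|$ consider the convex set

$$\mathcal S=\{\tilde\gamma\in C^2(D,R^n):\ \|\tilde\gamma-\gamma\|_{C^1}\le\varepsilon_0,\ \max\|\tilde\gamma''\|\le c_1\}.$$

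In Lemmas 1–3 we fix $\tilde\gamma\in\mathcal S$. The constants $C$ there may depend on $c_1$, but not on $\tilde\gamma$, $y$ or the time variables.

Put $X(t,y)=x(t;\tilde\gamma(y))$, which is of class $C^2$ in $y$. Omitting the argument $y$, write

$$K(t,s)=K(t,s;\tilde\gamma(y)),\qquad \Pi=\Pi(\tilde\gamma(y)),\qquad Y(t)=X_y(t)=K(t,0)\tilde\gamma'(y).$$

By (4) we have $\|\Pi\|\le c$. Hence (A3) gives

$$c\,\|Y(0)\eta\|\ge\|\Pi Y(0)\eta\|\ge\|\eta\|/(2c). \tag{9}$$

Thus the $n\times k$ matrix $Y(t)$ has rank $k$. Put $Y^+=(Y^\top Y)^{-1}Y^\top$. Then $Y^+Y=I$, and $YY^+$ is the orthogonal projector onto the range of $Y$. Put $Q=I-YY^+$.

**Lemma 1.** *For all $s,\tau\in[0,t]$,*

$$\|Y(s)Y^+(t)\|\le Ce^{-\lambda(t-s)},\qquad \|Q(t)K(t,s)\|\le Ce^{\lambda(t-s)}, \tag{10}$$

$$\big\|\mathbf 1_{\{s\ge\tau\}}K(s,\tau)-Y(s)Y^+(t)K(t,\tau)\big\|\le Ce^{\lambda(s-\tau)}. \tag{11}$$

**Proof.** Let $\tilde\Pi$ be the projector onto the range of $Y(0)$ along $\ker\Pi$. By (9) it exists and $\|\tilde\Pi\|\le C$. Since $\tilde\Pi-\Pi=(I-\Pi)\tilde\Pi\,\Pi$, estimates (4) give

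$$\|K(t,0)(\tilde\Pi-\Pi)K(0,s)\|\le Ce^{\lambda(t-s)}\quad\text{for all }t,s\ge0 .$$

So (4) holds also for $\tilde\Pi$, with a larger constant. The projector $\Pi_s=K(s,0)\tilde\Pi K(0,s)$ has the same range as $Y(s)$. Therefore

$$Y(s)Y^+(t)=K(s,t)\Pi_t\,Y(t)Y^+(t),\qquad Q(t)K(t,s)=Q(t)K(t,s)(I-\Pi_s),$$

and (10) follows.

Next, $Y(s)Y^+(t)K(t,\tau)\Pi_\tau=K(s,\tau)\Pi_\tau$. Hence the matrix in (11) equals

$$\big[\mathbf 1_{\{s\ge\tau\}}K(s,\tau)-K(s,\tau)\Pi_\tau\big]-Y(s)Y^+(t)K(t,\tau)(I-\Pi_\tau).$$

The bracket is bounded by $Ce^{\lambda(s-\tau)}$ due to (4). The last term is bounded by $Ce^{-\lambda(t-s)}e^{\lambda(t-\tau)}$ due to (10) and (4). □

For $w\in C^1(D,R^n)$ and $0\le\tau\le t$ define

$$\|w\|_\tau=\max_{y\in D}\big(\|w\|+\|w_yY^+(\tau)\|\big),\qquad
\theta(t,\tau)=1+e^{-\lambda\tau}\Big(1+\int_0^te^{\lambda s}ds\Big).$$

Note that $e^{\lambda(t-\tau)}\le C\theta(t,\tau)$, and that $\|w\|_0\le C\|w\|_{C^1}$ by (9).

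We now split a transported displacement into its tangential and normal parts. The point is that the divergence of the tangential part is controlled by the slow rate alone.

**Lemma 2.** *Let $\|w\|_\tau\le1$ and $t\ge\tau$. Put $v=K(t,\tau)w$, $a=Y^+(t)v$ and $b=Q(t)v$, so that $v=Y(t)a+b$. Then $a\in C^1(D,R^k)$ and*

$$\|a\|\le Ce^{-\lambda\tau},\qquad\|b\|\le Ce^{\lambda(t-\tau)},\qquad|\operatorname{div}_ya|\le C\theta(t,\tau).$$

**Proof.** The functions $K$ and $Y$ are $C^1$ in $y$, and hence so is $a$. For $s\in[0,t]$ put

$$b(s)=\mathbf 1_{\{s\ge\tau\}}K(s,\tau)w-Y(s)a .$$

Then $b(t)=b$, and (11) gives

$$\|b(s)\|\le Ce^{\lambda(s-\tau)}. \tag{12}$$

Taking $s=t$ gives the bound for $b$. Taking $s=0$ and using (9) gives the bound for $a$.

Differentiate the identity $Y(t)^\top(v-Y(t)a)=0$ with respect to $y$. We obtain

$$a_y=Y^+(t)E+(Y(t)^\top Y(t))^{-1}S,$$

where $E\eta=v_y\eta-X_{yy}(t)[\eta,a]$, and $S$ is the matrix of the bilinear form $\langle X_{yy}(t)[\eta,\eta'],b\rangle$. Let $e_1,\dots,e_k$ be an orthonormal basis of the range of $Y(t)$, and put $\eta_i=Y^+(t)e_i$. Since $(Y^\top Y)^{-1}=Y^+(Y^+)^\top$, taking traces yields

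$$\operatorname{div}_ya=\operatorname{tr}(Y^+(t)E)+\sum_{i=1}^k\langle X_{yy}(t)[\eta_i,\eta_i],b\rangle. \tag{13}$$

Let $f_{xx}(s)$ denote the second derivative evaluated at $(s,X(s,y),u_*(s))$. Variation of constants gives

$$X_{yy}(t)[\eta,\eta']=K(t,0)\tilde\gamma''[\eta,\eta']+\int_0^tK(t,s)f_{xx}(s)[Y(s)\eta,Y(s)\eta']\,ds, \tag{14}$$

$$v_y\eta=K(t,\tau)w_y\eta+\int_\tau^tK(t,s)f_{xx}(s)[Y(s)\eta,K(s,\tau)w]\,ds .$$

Consequently,

$$E\eta=K(t,\tau)w_y\eta-K(t,0)\tilde\gamma''[\eta,a]+\int_0^tK(t,s)f_{xx}(s)[Y(s)\eta,b(s)]\,ds .$$

The first two terms and the integrand all have the form $K(t,s)BY(s)\eta$ with an $n\times n$ matrix $B$:

- in the first term, $s=\tau$ and $B=w_yY^+(\tau)$, so $\|B\|\le1$;
- in the second term, $s=0$ and $B=-\tilde\gamma''[Y^+(0)\,\cdot\,,a]$, so $\|B\|\le Ce^{-\lambda\tau}$;
- in the integrand, $B=f_{xx}(s)[\,\cdot\,,b(s)]$, so $\|B\|\le Ce^{\lambda(s-\tau)}$ by (12).

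By cyclicity of the trace and by (11) with $\tau=s$,

$$\big|\operatorname{tr}\big(Y^+(t)K(t,s)BY(s)\big)\big|=\big|\operatorname{tr}\big(Y(s)Y^+(t)K(t,s)B\big)\big|\le C\|B\| .$$

Thus the first term in (13) is bounded by $C\theta(t,\tau)$.

For the sum in (13), we use $b=Q(t)b$ and (10) to obtain

$$|\langle K(t,s)\zeta,b\rangle|\le Ce^{\lambda(t-s)}e^{\lambda(t-\tau)}\|\zeta\|,\qquad\zeta\in R^n .$$

By (10) and (9) we also have $\|Y(s)\eta_i\|\le Ce^{-\lambda(t-s)}$ and $\|\eta_i\|\le Ce^{-\lambda t}$. Substitution in (14) gives

$$|\langle X_{yy}(t)[\eta_i,\eta_i],b\rangle|\le Ce^{-\lambda\tau}+C\int_0^te^{\lambda(s-\tau)}ds\le C\theta(t,\tau).\qquad\square$$

The response of the mean utility at time $t$ to a displacement $w$ made at time $\tau$ is

$$R_{\tilde\gamma}(t,\tau)[w]=\int_D\langle g_x(t,X(t,y),u_*(t)),K(t,\tau)w\rangle\,m(dy).$$

**Lemma 3.** *For $t\ge\tau\ge0$ we have $|R_{\tilde\gamma}(t,\tau)[w]|\le C\beta(t,\tau)\|w\|_\tau$, where*

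$$\beta(t,\tau)=\theta(t,\tau)+(1+e^{-\lambda\tau})\,e^{\Lambda(t-\tau)}\,\omega\big(e^{-\Lambda(t-\tau)}\big).$$

**Proof.** Let $\|w\|_\tau\le1$. Put $\bar g(y)=g(t,X(t,y),u_*(t))$ and $Z=\bar g\,a$. Since $\nabla\bar g=Y(t)^\top g_x$,

$$\langle g_x,v\rangle=\langle g_x,b\rangle-\bar g\operatorname{div}a+\operatorname{div}Z. \tag{15}$$

By (A2) and Lemma 2, the first two terms on the right are bounded by $C\theta$, and $\|Z\|\le Ce^{-\lambda\tau}$. The left-hand side is bounded by $Ce^{\Lambda(t-\tau)}$. Hence (15) also gives $|\operatorname{div}Z|\le C(e^{\Lambda(t-\tau)}+\theta)$.

Fix $h_0\in(0,1]$ smaller than the distance from $\operatorname{supp}m$ to $\partial D$. For $h\le h_0$, let $m_h$ be the convolution of $m$ with a standard mollifier of radius $h$. Then $\|m-m_h\|_{\rm var}\le\omega(h)$. The gradient of the mollifier has zero integral, so $\|\nabla m_h\|_{L^1}\le C\omega(h)/h$. Writing $m=(m-m_h)+m_h$ and integrating by parts against $m_h$, we obtain

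$$\Big|\int_D\operatorname{div}Z\,dm\Big|\le C\omega(h)\big(e^{\Lambda(t-\tau)}+\theta\big)+Ce^{-\lambda\tau}\frac{\omega(h)}h .$$

It remains to take $h=h_0e^{-\Lambda(t-\tau)}$ and to recall that $\omega$ is nondecreasing and bounded by 2. □

We now turn to the claims of the theorem.

**Claims (i) and (iii).** The substitution $h=e^{-\Lambda\sigma}$ shows that (5) is equivalent to

$$\int_0^\infty e^{(\Lambda-\rho)\sigma}\omega(e^{-\Lambda\sigma})\,d\sigma<\infty .$$

Together with $\rho>\max\{\lambda,0\}$, this gives

$$\int_\tau^\infty e^{-\rho t}\beta(t,\tau)\,dt<\infty. \tag{16}$$

Lemma 3 with $\tilde\gamma=\gamma$ now proves (i).

If $\lambda>0$, then $\theta(t,\tau)\le Ce^{\lambda(t-\tau)}$, and so the integral (16) is at most $Ce^{-\rho\tau}$. For $w=h(x_*(\tau,\cdot))$ we have $w_yY^+(\tau)=h_xY(\tau)Y^+(\tau)$, whence $\|w\|_\tau\le\sup(\|h\|+\|h_x\|)$. This proves (iii).

**The adjoint equation.** Define

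$$I(\tau)=\int_\tau^\infty e^{-\rho t}R_\gamma(t,0)\,dt,$$

a Bochner integral in the dual of $C^1(D,R^n)$. Then

$$\Psi(\tau)[w]=I(\tau)[K_*(0,\tau,\cdot)w].$$

The $C^1$-valued function $\tau\mapsto K_*(0,\tau,\cdot)w$ is an indefinite integral of $-K_*(0,\tau,\cdot)A(\tau,\cdot)w$. The product rule therefore gives (7). Moreover, $\Psi(\tau)[K_*(\tau,0,\cdot)w]=I(\tau)[w]\to0$.

**The maximum condition.** Fix $u\in U$. Let $\tau>0$ be a Lebesgue point of the four functions

$$t\mapsto f(t,x_*(t,\cdot),u),\quad f(t,x_*(t,\cdot),u_*(t)),\quad g(t,x_*(t,\cdot),u),\quad g(t,x_*(t,\cdot),u_*(t)).$$

They are measurable and locally bounded, with values in separable spaces of continuous functions on $D$. Thus almost every $\tau$ qualifies.

Let $u_\alpha$ equal $u$ on $(\tau-\alpha,\tau]$ and $u_*$ elsewhere, and let $x_\alpha(t,y)$ be the corresponding solution of (3). Uniformly in $y$,

$$x_\alpha(\tau,y)=x_*(\tau,y)+\alpha w(y)+o(\alpha),\qquad w(y)=f(\tau,x_*(\tau,y),u)-f(\tau,x_*(\tau,y),u_*(\tau)).$$

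Let $\varphi_{t,s}$ and $\varphi^u_{t,s}$ be the flows from time $s$ to time $t$ under $u_*$ and under the constant control $u$. For small $\alpha$ put

$$\Theta_\alpha=\varphi_{\tau-\alpha,\tau}\circ\varphi^u_{\tau,\tau-\alpha},\qquad
\gamma_\alpha=\varphi_{0,\tau-\alpha}\circ\Theta_\alpha\circ\varphi_{\tau-\alpha,0}\circ\gamma .$$

By (A1), $\Theta_\alpha$ differs from the identity by $O(\alpha)$ in $C^2$ near $x_*(\tau,D)$. The other two flows are bounded in $C^2$ near the relevant compact sets. Hence $\gamma_\alpha$ is bounded in $C^2$, and $w_\alpha=(\gamma_\alpha-\gamma)/\alpha$ is bounded in $C^1$. Since $\gamma_\alpha(y)=\varphi_{0,\tau}(x_\alpha(\tau,y))$, we also have

$$w_\alpha\to K_*(0,\tau,\cdot)w\quad\text{uniformly on }D. \tag{17}$$

Choose $c_1$ so that $\gamma_\alpha\in\mathcal S$ for all small $\alpha$. For $t\ge\tau$ we have $x_\alpha(t,y)=x(t;\gamma_\alpha(y))$, so $u_\alpha$ is admissible. For $T>\tau$,

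$$\begin{aligned}
\frac{J_T(u_\alpha)-J_T(u_*)}\alpha={}&e^{-\rho\tau}\int_D\big[g(\tau,x_*(\tau,y),u)-g(\tau,x_*(\tau,y),u_*(\tau))\big]m(dy)+o(1)\\
&+\int_\tau^Te^{-\rho t}\int_0^1R_{\gamma+\sigma\alpha w_\alpha}(t,0)[w_\alpha]\,d\sigma\,dt ,
\end{aligned} \tag{18}$$

where $o(1)$ does not depend on $T$.

By Lemma 3, the integrand in the last line is bounded by $Ce^{-\rho t}\beta(t,0)$, uniformly in $\alpha$. By (16), the expression (18) has a limit as $T\to\infty$. By Definition 1, this limit is nonpositive for small $\alpha$.

For fixed $t$, (17) shows that the integral over $\sigma$ tends to $R_\gamma(t,\tau)[w]$ as $\alpha\to0$. Dominated convergence therefore gives

$$\mathcal H(\tau,u,\Psi(\tau))\le\mathcal H(\tau,u_*(\tau),\Psi(\tau)).$$

For almost every $\tau$ this holds for all $u$ in a countable dense subset of $U$. By (A1) and (i), $\mathcal H(\tau,\cdot,\Psi(\tau))$ is continuous, and (8) follows. Theorem 1 is proved. □

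## 4 Exactness of the dominating discount condition

When (A4) is violated, the normal form maximum principle itself can fail, whichever solution of the adjoint equation is used.

**Theorem 2.** *Let $1\le k\le n$, $\Lambda>0$, $\lambda\le\Lambda$, $\rho\in R^1$ and $m$ be given, and let $\gamma(y)=(y,0)$. Suppose that one of the following holds:*

*(a) $0<\rho<\Lambda$ and the integral (5) diverges;*

*(b) $k<n$ and $0<\rho\le\lambda$;*

*(c) $\rho\le0$.*

*Then there is a problem (P) with $G=R^n$, $U=[0,1]$, linear dynamics, and $g$ bounded together with each of its $x$-derivatives, which has the following properties. The control $u_*=0$ satisfies $\lim_{T\to\infty}[J_T(u)-J_T(u_*)]\le0$ for every $u$. Assumptions (A1)–(A3) hold with the given $\lambda$ and $\Lambda$. No solution of (7) satisfies (8).*

Thus (A4) is exact, with the possible exception of (5) at $\rho=\Lambda$. For $k=n$ the requirement $\rho>\lambda$ is void, since $\lambda$ in (4) can then be decreased at will. If $m$ is singular, then $\omega(h)\not\to0$ and (5) fails for $\rho<\Lambda$. So uncertainty in fewer than $k$ of the fast directions is in general not enough.

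**Proof.** Write $x=(x',x'')\in R^k\times R^{n-k}$ and start from the uncontrolled system

$$\dot x'=\Lambda x',\qquad\dot x''=\lambda x''.$$

It satisfies (A3) and the bound on $K$ in (A2). We first construct a utility $g_0(t,x)$ for $t\ge1$ that penalizes a shift of the initial state by $ze_i$ more than linearly in $z>0$, where $e_i$ is a coordinate vector. Then we introduce the control.

*Step 1: the utility in case (a).* Put $s=1-\rho/\Lambda\in(0,1)$. Let $\chi$ be a real even Schwartz function on $R^k$ whose Fourier transform equals 1 on the unit ball and vanishes outside the ball of radius 2. For $j\ge1$ let $\Delta_j$ be the convolution with $2^{jk}\chi(2^j\cdot)-2^{(j-1)k}\chi(2^{j-1}\cdot)$. Put

$$\mu_j=\Delta_jm,\qquad d_j=2^{js}\|\mu_j\|_{L^1}.$$

The Fourier transform of $\mu_j$ is supported in an annulus of radius comparable to $2^j$. Bernstein's inequalities [5, Lemma 2.1] therefore give

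$$\|\partial_i^q\mu_j\|_{L^1}\le C_q2^{jq}\|\mu_j\|_{L^1},\qquad \max_i\|\partial_i\mu_j\|_{L^1}\ge c_02^j\|\mu_j\|_{L^1}, \tag{19}$$

with $c_0>0$.

Suppose that $\sum d_j<\infty$. Then $m=\chi*m+\sum\mu_j$ in $L^1$, and

$$\omega(h)\le Ch+C\sum_j\min\{1,2^jh\}\|\mu_j\|_{L^1}.$$

This implies (5), contrary to (a). Hence $\sum d_j=\infty$, and so $\sum\min\{1,d_j\}=\infty$. Consequently there are an index $i\le k$ and a set $\mathcal J$ such that

$$\|\partial_i\mu_j\|_{L^1}\ge c_02^j\|\mu_j\|_{L^1}>0\ \text{ for }j\in\mathcal J,\qquad \sum_{j\in\mathcal J}\min\{1,d_j\}=\infty .$$

Put $W_j=0$ for $j\notin\mathcal J$. For $j\in\mathcal J$ put

$$W_j=\varepsilon_j\,\Delta_j(\operatorname{sign}\partial_i\mu_j),\qquad\varepsilon_j=2^{-j\rho/\Lambda}\min\{1,1/d_j\},$$

$$F_j(z)=\int W_j(y+ze_i)\,m(dy)=\varepsilon_j\int(\operatorname{sign}\partial_i\mu_j)(y)\,\mu_j(y-ze_i)\,dy .$$

By (19),

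$$F_j'(0)\le-c_0\min\{1,d_j\},\qquad|F_j|\le2^{-j},\qquad|F_j''|\le C2^j .$$

Let $F=\sum_{j\in\mathcal J} F_j$. We use Taylor's formula for the terms with $2^jz\le1$, and the bound on $|F_j|$ for the others. This gives

$$\frac{F(z)-F(0)}z\le C-c_0\sum_{j\in\mathcal J,\ 2^jz\le1}\min\{1,d_j\}\to-\infty\quad\text{as }z\downarrow0. \tag{20}$$

Define

$$g_0(t,x)=\frac\Lambda{\ln2}\,e^{\rho t}\,W_j(e^{-\Lambda t}x')\quad\text{for}\quad(j-1)\ln2\le\Lambda(t-1)<j\ln2 .$$

On this interval $e^{\Lambda t}$ is comparable to $2^j$, and the derivatives of $W_j$ of order $q$ are $O(2^{jq-j\rho/\Lambda})$. So $g_0$ and each of its $x$-derivatives are bounded. If the initial state is shifted by $ze_i$, the expected discounted utility on $[1,\infty)$ equals $F(z)$.

*Step 2: the utility in cases (b) and (c).* In case (b), apply the same construction to the coordinate $x_n$, with $\lambda$ in place of $\Lambda$ and the Dirac measure on $R^1$ in place of $m$. Now $s\ge0$, and $\|\mu_j\|_{L^1}$ is a positive constant. Thus $\sum\min\{1,d_j\}=\infty$, and (20) holds with $i=n$.

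In case (c), take $i=1$ and $g_0=-\arctan(e^{-\Lambda t}x_1)$. A shift with $z>0$ then changes the expected utility on $[1,T]$ by an amount that tends to $-\infty$.

*Step 3: the control.* In cases (a) and (b), use (20) to choose positive numbers $z_1\le1/2$ and $z_{q+1}\le z_q/2$ such that

$$F(z)-F(0)\le-(q+2)z\quad\text{for }0<z\le z_q. \tag{21}$$

In case (c), take $z_q=2^{-q}$. Let $r(\zeta)$ be the number of indices $q$ with $z_q>\zeta$. This function is nonincreasing, tends to infinity as $\zeta\downarrow0$, and is at most $\log_2(1/\zeta)$ on $(0,1)$.

Let $t_1=\sqrt{2z_1}\le1$, and let $\nu\in\{\Lambda,\lambda\}$ be the growth rate of $x_i$. On $(0,t_1]$, add the term $te^{\nu t}u\,e_i$ to the dynamics and put

$$g=e^{\rho t}\,t\,r(t^2/2)\,u,$$

which is bounded. Put $g=g_0$ for $t>1$, and $g=0$ otherwise. Assumptions (A1)–(A3) hold.

For $t\ge1$, a control $u$ acts as a shift of the initial state by $ze_i$, where $z=\int_0^{t_1}tu(t)\,dt\le z_1$. If $z=0$, the payoff is unchanged. If $z\in(z_{q+1},z_q]$, substitute $\zeta=t^2/2$ and use the monotonicity of $r$. The utility gained on $[0,t_1]$ is then at most

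$$\int_0^zr(\zeta)\,d\zeta=\sum_j\min\{z,z_j\}\le qz+2z_{q+1}\le(q+2)z .$$

By (21), or by Step 2 in case (c), the later loss is at least as large. So $u_*=0$ is optimal in the stated sense.

Finally, let $\Psi$ be any solution of (7). Taking $w\equiv e_i$ gives $\Psi(t)[e_i]=e^{-\nu t}\Psi(0)[e_i]$ on $[0,t_1]$. Hence

$$\mathcal H(t,1,\Psi(t))-\mathcal H(t,0,\Psi(t))=t\big(r(t^2/2)+\Psi(0)[e_i]\big)>0$$

for all small $t>0$, and (8) fails. □

## 5 One-sided Lipschitz systems with an indefinite metric

In [2] the dominating discount condition is verified by a one-sided Lipschitz inequality. The same can be done for (A3), provided that the metric is allowed to be indefinite. Inequalities of this kind are classical in the theory of dichotomies [9], and are known in control theory as dominance conditions [10].

Let $M$ be a symmetric invertible matrix with exactly $k$ negative eigenvalues, and put $q(\xi)=\langle M\xi,\xi\rangle$. Suppose that for some $\varepsilon>0$

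$$\langle f_x(t,x,u)\xi,M\xi\rangle\le\lambda q(\xi)-\varepsilon\|\xi\|^2\quad\text{for all }t,x,u,\xi, \tag{22}$$

$$q(\gamma'(y)\eta)<0\quad\text{for all }y\in D,\ \eta\ne0. \tag{23}$$

**Corollary 1.** *Let (A1), (22) and (23) hold, and let $g,g_x,f_x,f_{xx}$ be bounded. Suppose that all trajectories starting in $G$ exist in $G$ on $[0,\infty)$, and that $m$ has a density of bounded variation. If $\rho>\max\{\lambda,0\}$, then the conclusions of Theorem 1 hold for every LWOO control.*

**Proof.** Only (A3) needs verification. Fix $z\in G$. Let $\xi(t)$ be a solution of the linearized system multiplied by $e^{-\lambda t}$, and put $L=1+|\lambda|+\sup\|f_x\|$. Then

$$\frac d{dt}q(\xi)\le-2\varepsilon\|\xi\|^2,\qquad\Big|\frac d{dt}\|\xi\|^2\Big|\le2L\|\xi\|^2 .$$

So for $0<\kappa\le\varepsilon/L$, both functions $q(\xi)\pm\kappa\|\xi\|^2$ are nonincreasing. For $s\le t$ it follows that

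$$\begin{aligned}
\kappa\|\xi(t)\|^2&\le(\|M\|+\kappa)\|\xi(s)\|^2&&\text{if }q(\xi(t))\ge0,\\
\kappa\|\xi(s)\|^2&\le(\|M\|+\kappa)\|\xi(t)\|^2&&\text{if }q(\xi(s))\le0 .
\end{aligned} \tag{24}$$

Let $E_+$ and $E_-$ be the positive and negative spectral subspaces of $M$. Take $\kappa$ so small that the cone $\mathcal C=\{\xi:q(\xi)\le-\kappa\|\xi\|^2\}$ contains $E_-$ and the ranges of all $\gamma'(y)$. Then $K(t,0;z)E_-\subset\mathcal C$ for all $t\ge0$.

Let $E_s$ be a limit point of the $(n-k)$-dimensional subspaces $K(0,T;z)E_+$ as $T\to\infty$. Since $q(\xi)$ is nonincreasing, $q\ge0$ on $K(t,0;z)E_s$ for all $t\ge0$.

Let $\Pi(z)$ be the projector onto $E_-$ along $E_s$. The closed cones $\mathcal C$ and $\{q\ge0\}$ meet only at zero, so they are separated by a positive angle. Hence the projectors $K(t,0;z)\Pi(z)K(0,t;z)$ are bounded uniformly in $t$ and $z$. Together with (24), this gives (4).

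The same angle gives the transversality, because $\|\Pi(z)\xi\|\ge\operatorname{dist}(\xi,E_s)\ge c_0\|\xi\|$ on $\mathcal C$, with $c_0>0$ independent of $z$. □

## 6 Systems with full-dimensional uncertainty

Now let $k=n$ and $\gamma(y)=y$. If $f_x$ is bounded, then (22) and (23) hold with $M=-I$ and $\lambda=-1-\sup\|f_x\|$. This gives the following statement.

**Corollary 2.** *Let $k=n$ and $\gamma(y)=y$. Under the assumptions of Corollary 1 other than (22) and (23), claims (i) and (ii) of Theorem 1 hold for every $\rho>0$.*

For smooth densities, the boundedness assumptions and the restriction on $\rho$ can also be removed.

**Theorem 3.** *Let $k=n$, $\gamma(y)=y$ and $\rho\in R^1$, and let $m$ have a $C^\infty$ density. Let (A1) hold, and let all $x$-derivatives of $f$ have the properties listed there. Let $u_*$ be an LWOO control whose trajectories from all points of $D$ exist in $G$ on $[0,\infty)$. Suppose that the finite limit*

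$$\lim_{T\to\infty}\int_0^Te^{-\rho t}\int_D\langle p(t,y),K_*(t,0,y)\zeta(y)\rangle\,dy\,dt \tag{25}$$

*exists for every $\zeta\in C_c^\infty(\operatorname{int}D,R^n)$. Then (6) converges as an improper integral for all $w\in C^\infty(D,R^n)$, and claim (ii) of Theorem 1 holds for these $w$.*

*In particular, this is so if*

$$\int_D\int_0^\infty e^{-\rho t}\,|g(t,x_*(t,y),u_*(t))|\,dt\,dy<\infty. \tag{26}$$

**Proof.** Denote the density also by $m$. Let $\mathcal L_\tau[\zeta]$ be the limit (25) with the time integral starting at $\tau$. By the Banach–Steinhaus theorem, $\mathcal L_\tau$ is a distribution. We have

$$\Psi(\tau)[w]=\mathcal L_\tau[m\,K_*(0,\tau,\cdot)w].$$

On test fields supported in $\operatorname{supp}m$, the distribution $\mathcal L_0$ has a finite order $j\ge 0$, and $\mathcal L_\tau-\mathcal L_0$ has order zero. The proofs of (7), of the limit at infinity, and of the continuity of $\mathcal H$ in $u$ therefore go through with $C^j$ in place of $C^1$.

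Consider the needle variation of Section 3. Now $w_\alpha$ is bounded in $C^q$ for every $q$, so the convergence (17) takes place in $C^\infty$. For small $\alpha$ and $\sigma\in[0,1]$, the map $\Gamma_\sigma=\mathrm{id}+\sigma\alpha w_\alpha$ is a diffeomorphism of $D$ onto its image. It sends $\operatorname{supp}m$ into a fixed compact subset of $\operatorname{int}D$, so $u_\alpha$ is admissible. Define

$$\zeta_\alpha=\int_0^1\Big(\frac{m\,w_\alpha}{\det\Gamma_\sigma'}\Big)\circ\Gamma_\sigma^{-1}\,d\sigma,$$

where the integrand is extended by zero.

After the change of variables $z=\Gamma_\sigma(y)$, the last term in (18) becomes

$$\int_\tau^Te^{-\rho t}\int_D\langle p(t,z),K_*(t,0,z)\zeta_\alpha(z)\rangle\,dz\,dt .$$

As $T\to\infty$, it tends to $\mathcal L_\tau[\zeta_\alpha]$. As $\alpha\to0$, we have $\zeta_\alpha\to mK_*(0,\tau,\cdot)w$ in $C_c^\infty(\operatorname{int}D,R^n)$, and hence $\mathcal L_\tau[\zeta_\alpha]\to\Psi(\tau)[w]$. The maximum condition follows as in Section 3.

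Finally, integration by parts shows that the inner integral in (25) equals

$$-\int_Dg(t,x_*(t,y),u_*(t))\operatorname{div}\zeta(y)\,dy. \tag{27}$$

So (26) implies that the limit (25) exists. □

Theorem 3 also covers infinite objective values. Since $\operatorname{div}\zeta$ has zero mean, (27) measures how well the utility at time $t$ remembers the initial distribution. If this quantity is $O(e^{-\nu t})$ for every $\zeta$, then (25) exists for every $\rho>-\nu$, however fast the individual trajectories diverge.

## 7 An illustrative economic example

Consider $n\ge2$ regions with capital stocks $x_i$, mean stock $\bar x$ and a common policy $u$:

$$\dot x_i=F_i(t,x,u)+d\,(\bar x-x_i),\qquad x_i(0)=x_i^0+y .$$

Here $F_i$ is net investment and $d>0$ is the mobility of capital. The common measurement error $y$ is uniform on $[-\epsilon,\epsilon]$. The planner maximizes (2). We assume (A1), that $g,g_x,F_{xx}$ are bounded, that $\|F_x\|\le L$, and that trajectories exist in $G$ for all $t\ge 0$. No concavity is assumed.

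With increasing returns, such a model can have an unstable threshold between a poverty trap and a high steady state. If the rate of instability exceeds $\rho$, the condition of [2] fails along every trajectory that settles at the threshold.

Let $P_1$ be the orthogonal projector onto the direction $(1,\dots,1)$, and put $M=I-2P_1$. Then $k=1$ and (23) holds. Moreover,

$$\langle f_x\xi,M\xi\rangle\le L\|\xi\|^2-d\,\|(I-P_1)\xi\|^2=-\frac d2\,q(\xi)-\Big(\frac d2-L\Big)\|\xi\|^2 .$$

If $d>2L$, then Corollary 1 applies with $\lambda=-d/2$. Thus one scalar error, of any size $\epsilon>0$, gives the normal form maximum principle with the adjoint variable (6) for every $\rho>0$ and any number of regions.

For a single linear stock, such as net foreign assets, the average in (6) can be computed. Let

$$\dot x=rx+u,\qquad x(0)=x^0+y,\qquad g=V(x)-\frac b2u^2,$$

where $G=R^1$, $r,b>0$, the set $U$ is a compact interval, and $V\in C^1$ is bounded together with $V'$. Assumptions (A1)–(A4) hold for every $\rho>0$, with $\Lambda=r$ and any $\lambda\in(0,\min\{r,\rho\})$.

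The optimal ensemble is $x_*(t,y)=\bar x_*(t)+ye^{rt}$, where $\bar x_*(t)=x_*(t,0)$. By (6), the current-value price $\xi(\tau)=e^{\rho\tau}\Psi(\tau)[1]$ equals

$$\xi(\tau)=\frac{e^{(\rho-r)\tau}}{2\epsilon}\int_\tau^\infty e^{-\rho t}\Big[V\big(\bar x_*(t)+\epsilon e^{rt}\big)-V\big(\bar x_*(t)-\epsilon e^{rt}\big)\Big]dt .$$

By Theorem 1, $\xi$ is bounded, and $u_*(\tau)$ is almost everywhere the point of $U$ nearest to $\xi(\tau)/b$. This holds for all positive $r$ and $\rho$, whereas the dominating discount condition for an exactly known initial state requires $\rho>r$.
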